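Claude

*Autonomous unpublished manuscript*

Research Article

# Sharp Step-Size Limits for Cyclic Forward-Backward and Shrinking Projection Methods for Variational Inclusion Problems

We study forward-backward methods whose step sizes run through a fixed cycle of length $N$. Convergence is required for every solvable inclusion $0\in Bx+Mx$ in a real Hilbert space, where $B$ is $\xi$-inverse-strongly monotone and $M$ is maximal monotone. For $N=2$ we find the exact set of admissible step sizes. For general $N$ we prove that the longest admissible step has order $\xi N^{2/5}$ for weak convergence of the plain iteration. It has order $\xi N^{3/8}$ for strong convergence of the shrinking projection method with one cut per cycle. Both orders are sharp up to absolute constants, and the upper bounds cover all cycles of positive step sizes.

## 1. Introduction

In what follows, $H$ denotes a real Hilbert space and $P_C$ the metric projection onto a nonempty closed convex set $C$. A mapping $B:H\to H$ is *$\xi$-inverse-strongly monotone*, where $\xi>0$, if
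$$\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2,\quad\forall x,y\in H.$$
Given also a maximal monotone mapping $M:H\to2^H$, the *variational inclusion problem* asks for $x\in H$ with
$$0\in Bx+Mx.\tag{1.1}$$
We always assume that its solution set $Z$ is nonempty. For each $\lambda>0$, $Z$ is the fixed point set of the *forward-backward mapping*
$$T_\lambda=(I+\lambda M)^{-1}(I-\lambda B).$$
The classical theory gives weak convergence of $x_{j+1}=T_{\lambda_j}x_j$ when the step sizes stay in a compact subinterval of $(0,2\xi)$; see [1]. With underrelaxation, steps below $4\xi$ can be used [2].

In 2008, Takahashi et al. [3] introduced the shrinking projection method. For a mapping $U:H\to H$, its basic form is
$$C_0=H,\quad C_{n+1}=\{z\in C_n:\|Ux_n-z\|\le\|x_n-z\|\},\quad x_{n+1}=P_{C_{n+1}}x_0.\tag{1.2}$$

In 2010, Kumam et al. [4] applied this method to equilibrium, inclusion and fixed point problems simultaneously. Their scheme treats (1.1) by two consecutive forward-backward steps with independent sizes, both smaller than $2\xi$. This raises the question of how far the short steps in such a composition can compensate for a long one.

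For minimization problems, long steps are now well studied. In 2024, Grimmer [5] analyzed gradient descent with periodic long steps. Altschuler and Parrilo [6] accelerated gradient descent with the silver step sizes, and Bok and Altschuler [7] extended this to the case where $B$ is a gradient and $M$ a subdifferential. In 2026, Tsai et al. [8] bounded the size and number of long steps in gradient descent, and Jeong and Hong [9] proved that the silver rate is sharp for prescribed step sizes. The convergence proofs in this line of work use objective values, which (1.1) does not have.

**Definition 1.1.** Fix $\xi$. A *cycle* is a tuple $(\lambda_0,\dots,\lambda_{N-1})$ of positive numbers.

(i) It is *stable* if, for every problem (1.1) and every $x_0$, the sequence $x_{j+1}=T_{\lambda_{j\bmod N}}x_j$ converges weakly to a point of $Z$.

(ii) It is *shrinking-stable* if, for every problem (1.1) and every $x_0$, the method (1.2) with $U=T_{\lambda_{N-1}}\cdots T_{\lambda_0}$ is well defined and converges strongly to $P_Zx_0$.

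Let $w(N)$ and $s(N)$ be the suprema of $\max_j\lambda_j/\xi$ over the stable and the shrinking-stable cycles of length $N$, respectively.

In this paper, we first determine all cycles of length two with either property. We then prove that
$$w(N)\asymp N^{2/5},\qquad s(N)\asymp N^{3/8},\tag{1.3}$$
where $\asymp$ denotes equality up to positive absolute factors. Thus adding the cuts (1.2) can destroy the convergence of a stable cycle. If only $M=0$ is allowed, the limit for stability is $1+\sqrt N$, so the exponent $2/5$ is caused by the resolvent. Our results concern convergence only. We do not claim faster rates, and we do not optimize the constants in (1.3).

## 2. Preliminaries

Replacing $(B,M,\lambda)$ by $(\xi B,\xi M,\lambda/\xi)$, we assume from now on that $\xi=1$. Put
$$G_\lambda=(I-T_\lambda)/\lambda,\qquad T=T_1,\qquad r(x)=\|x-Tx\|.$$
The letters $c,C$ denote positive absolute constants, which may change from line to line. The first three lemmas are standard.

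**Lemma 2.1.** *Let $x,y\in H$, $\lambda>0$, $g=Bx-By$ and $s=\langle g,x-y\rangle-\|g\|^2\ge0$. Then*
$$\|T_\lambda x-T_\lambda y\|^2\le\|x-y\|^2-2\lambda s-\lambda(2-\lambda)\|g\|^2-\lambda^2\|G_\lambda x-G_\lambda y-g\|^2.\tag{2.1}$$
*In particular, $T_\lambda$ is nonexpansive for $\lambda\le2$, and*
$$\|x-y\|^2-\|Tx-Ty\|^2\ge\max\{\|g\|^2,\tfrac12\|G_1x-G_1y\|^2\}.\tag{2.2}$$
*Moreover, $\|G_\lambda x\|\le r(x)$ for $\lambda\ge1$.*

*Proof.* We have $G_\lambda x-Bx\in M(T_\lambda x)$. Hence $m=G_\lambda x-G_\lambda y-g$ satisfies $\langle m,T_\lambda x-T_\lambda y\rangle\ge0$. Squaring $T_\lambda x-T_\lambda y+\lambda m=x-y-\lambda g$ gives (2.1), and (2.2) follows.

Monotonicity of $M$ also gives $\langle G_\lambda x-G_1x,\lambda G_\lambda x-G_1x\rangle\le0$. Therefore $(\lambda\|G_\lambda x\|-r(x))(\|G_\lambda x\|-r(x))\le0$, which proves the last assertion. □

**Lemma 2.2** (see [1, 10]). *Let $U:H\to H$ be nonexpansive with fixed point set $Z\neq\emptyset$. If $x_n-Ux_n\to0$ and $\|x_n-p\|$ converges for every $p\in Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

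**Lemma 2.3** (compare [3, 11]). *Let $U$ be continuous with fixed point set $Z$, and suppose that $\|Ux-p\|\le\|x-p\|$ for all $x\in H$ and $p\in Z$. Then (1.2) converges strongly to $P_Zx_0$. On the other hand, for any mapping $U$, the method cannot converge to a point $p$ with $\|Ux_0-p\|>\|x_0-p\|$.*

*Proof.* We have $Z\subset C_n$, so $\|x_n-x_0\|\le\operatorname{dist}(x_0,Z)$. For $m\ge n$,
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2.$$
Thus $\{x_n\}$ converges. Since $\|Ux_n-x_n\|\le2\|x_{n+1}-x_n\|$, the limit lies in $Z$ and so equals $P_Zx_0$. In the last assertion, $p$ lies outside the closed set $C_1$. □

**Lemma 2.4.** *Let a cycle be stable or shrinking-stable, and put $\sigma=\sum_j\lambda_j$ and $\Lambda=\max_j\lambda_j$. Then*
$$\Lambda^2\le\sum_j\lambda_j^2\le2\sigma\le4N.\tag{2.3}$$

*Proof.* Take $H=\mathbb C$, $M=0$ and $Bx=\zeta x$, where $\operatorname{Re}\zeta=|\zeta|^2=t>0$. One cycle multiplies $|x|^2$ by $\prod_j(1-t\lambda_j(2-\lambda_j))$. If $\sum\lambda_j^2>2\sigma$, this factor exceeds $1$ for small $t$, and both methods fail. Finally, $\sigma^2\le N\sum\lambda_j^2\le2N\sigma$. □

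Our counterexamples use a curve whose autocorrelation is the Fejér kernel. Let $q\ge2$ be an integer and let $\tau>0$. Regard $V=\mathbb C^{2q-1}$, with coordinates indexed by $|n|<q$, as a real Hilbert space. Define
$$S=\operatorname{diag}(2\pi in/\tau),\quad \phi=\big(\sqrt{q-|n|}/q\big)_n,\quad\phi(t)=e^{-tS}\phi,\quad\nu=\|S\phi\|,\quad\psi=S\phi/\nu.$$
The operator $S$ is skew, the curve $\phi(t)$ has period $\tau$, and $\phi,\psi$ are orthonormal. Let $\Pi$ be the orthogonal projection onto their real span, and put $|t|_\tau=\operatorname{dist}(t,\tau\mathbb Z)$.

**Lemma 2.5.** *We have $\nu\asymp q/\tau$, $\|S\|\le3\nu$, and*
$$\|\Pi\phi(t)\|\le\frac{C}{1+\nu^2|t|_\tau^2},\qquad1-\langle\phi(t),\phi\rangle\ge c\min\{1,\nu^2|t|_\tau^2\}.\tag{2.4}$$

*Proof.* Summation gives $\nu^2=(2\pi/\tau)^2(q^2-1)/6$ and
$$K(t):=\langle\phi(t),\phi\rangle=\left(\frac{\sin(q\pi t/\tau)}{q\sin(\pi t/\tau)}\right)^2,\qquad\langle\phi(t),\psi\rangle=K'(t)/\nu.$$
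These formulas and $\|\phi(t)\|=1$ give all but the last inequality. For $|t|\le\tau/(2q)$, the bound $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ gives $1-K(t)\ge2\nu^2t^2/\pi^2$. For $\tau/(2q)\le|t|\le\tau/2$, we have $K(t)\le1/2$. □

## 3. Main Results

We begin with the two-step composition used in [4].

**Theorem 3.1.** *The cycle $(\delta,\lambda)$ is stable if and only if*
$$(\delta-1)^2+(\lambda-1)^2\le2,\qquad(\delta,\lambda)\ne(2,2).\tag{3.1}$$
*It is shrinking-stable if and only if (3.1) holds and $\delta\le2$. In particular, $w(2)=s(2)=1+\sqrt2$.*

*Proof.* We divide the proof into three steps.

*Step 1. Necessity.* Lemma 2.4 gives the inequality in (3.1), and the problem $B=I$, $M=0$ excludes $(2,2)$. If $\delta>2$, take $H=\mathbb R$, $M=0$, $Bx=\max\{x,0\}$ and $x_0=1$. Then $P_Zx_0=0$ and $Ux_0=1-\delta<-1$, so (1.2) fails by Lemma 2.3.

*Step 2. Stability.* Assume (3.1). After dropping the first step if necessary, we have $\delta\le\lambda$, and hence $\delta<2$. Fix $p\in Z$ and put
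$$g_j=Bx_j-Bp,\quad v_j=G_{\lambda_{j\bmod2}}x_j,\quad m_j=v_j-g_j,\quad s_j=\langle g_j,x_j-p\rangle-\|g_j\|^2.$$
Let $j$ be even and $h_j=g_{j+1}-g_j$. Inverse-strong monotonicity gives
$$\|h_j\|^2+\delta\langle h_j,v_j\rangle\le0.\tag{3.2}$$
Expanding the squares verifies the identity
$$\begin{aligned}\delta(2-\delta)\|g_j\|^2+\delta^2\|m_j\|^2={}&\delta(2-\delta)\|g_{j+1}\|^2+\|\delta m_j+(2-\delta)h_j\|^2\\&-2(2-\delta)\big(\|h_j\|^2+\delta\langle h_j,v_j\rangle\big).\end{aligned}$$
Apply (2.1) twice and use $\delta(2-\delta)+\lambda(2-\lambda)\ge0$. We obtain
$$\|x_{j+2}-p\|^2\le\|x_j-p\|^2-2\delta s_j-2\lambda s_{j+1}-\|\delta m_j+(2-\delta)h_j\|^2-\lambda^2\|m_{j+1}\|^2.\tag{3.3}$$
Thus the iterates are bounded, and the four subtracted terms tend to zero along even $j$.

Monotonicity of $M$ at $x_j$ and $x_{j+1}$ gives $\langle m_j,v_j\rangle\le\langle m_{j-1},v_j\rangle\to0$. On the other hand, (3.2) and (3.3) give
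$$\delta\langle m_j,v_j\rangle\ge\frac{2-\delta}{\delta}\|h_j\|^2+o(1).$$
Hence $h_j\to0$, and then $m_j\to0$. It follows that $s_j-s_{j+1}=\delta\|g_j\|^2+o(1)$, so $g_j\to0$. Consequently $v_j\to0$ along all indices. Lemma 2.2, applied to $T_\delta$ and the even iterates, proves stability.

*Step 3. Shrinking-stability.* Assume also that $\delta\le2$. Then $U=T_\lambda T_\delta$ does not increase distances to points of $Z$. This follows from (3.3) if $\delta\le\lambda$, and from (2.1) otherwise. By Step 2, every fixed point of $U$ lies in $Z$. Now apply Lemma 2.3. □

For longer cycles we need two lemmas. The first describes how the residual recovers after a displacement. It compares squared residuals with no cross term, which is what the exponent $2/5$ requires.

**Lemma 3.2.** *If $d\ge\max\{\|y-z\|,r(z)\}$, then*
$$r(T^ky)^2\le r(z)^2+\frac{512\,d^2}{k},\quad\forall k\ge1.$$

*Proof.* We may assume $d>0$. Put $y_j=T^jy$, $z_j=T^jz$, $u_j=G_1y_j$ and $v_j=G_1z_j$. By (2.2),
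$$\|y_j-z_j\|\le d,\qquad\|v_j\|\le r(z),\qquad\|u_{j+1}-u_j\|^2\le2(\|u_j\|^2-\|u_{j+1}\|^2).$$
Fix integers $j\ge0$ and $t\ge1$. Write $u=u_{j+t}$ and $v=v_j$, and let $\bar u$ be the mean of $u_j,\dots,u_{j+t-1}$. Monotonicity of $I-T$ at $y_{j+t}$ and $z_j$ gives $\langle u-v,y_j-z_j-t\bar u\rangle\ge0$. Therefore $\langle u-v,u\rangle\le\|u-v\|(d/t+\|u-\bar u\|)$, and
$$\|u\|^2-\|v\|^2=2\langle u-v,u\rangle-\|u-v\|^2\le(d/t+\|u-\bar u\|)^2.$$
By the Cauchy–Schwarz inequality, $\|u-\bar u\|^2\le2t(\|u_j\|^2-\|u_{j+t}\|^2)$. Hence the nonincreasing sequence $b_j=(\|u_j\|^2-r(z)^2)/d^2$ satisfies
$$b_{j+t}\le2/t^2+4t(b_j-b_{j+t}).\tag{3.4}$$
Also $b_0\le8$, because $r(y)\le r(z)+2d$.

Suppose that $b_j\le16/t^2$. By (3.4), each further group of $t$ steps either ends with $b\le4/t^2$ or lowers $b$ by at least $1/(2t^3)$. Thus $b\le16/(2t)^2$ after $24t^2$ further steps. By induction, $b_{8t^2}\le16/t^2$ for $t=1,2,4,\dots$. For $k\ge8$, choose such a $t$ with $8t^2\le k<32t^2$. For $k<8$, use $b_k\le8$. □

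**Lemma 3.3.** *Let $1\le\lambda\le\Lambda$, and let $k,t$ be positive integers with $64\Lambda^4/k\le t\le k$. For $x\in H$ and $p\in Z$, put $y=T^kx$ and $A=\|x-p\|^2-\|y-p\|^2$. Then $A\ge\frac12\max\{r(x)^2,k\,r(y)^2\}$, and*
$$\|T_\lambda y-p\|^2\le\|x-p\|^2-\frac A2+\frac{t^2}{4}\big(r(x)^2-r(y)^2\big).\tag{3.5}$$

*Proof.* Put $g_j=BT^jx-Bp$ and $D=r(x)^2-r(y)^2$. By (2.2), $r(T^jx)$ is nonincreasing and
$$A\ge\frac12\sum_{j<k}r(T^jx)^2,\qquad A\ge\sum_{j<k}\|g_j\|^2,\qquad D\ge\sum_{j<k}\|g_{j+1}-g_j\|^2.$$
This proves the first assertion. Some $j\in[k-t,k-1]$ has $\|g_j\|^2\le A/t$, so $\|g_k\|^2\le2A/t+2tD$. By Lemma 2.1,
$$\begin{aligned}\|T_\lambda y-p\|^2-\|y-p\|^2&\le2\lambda^2\langle g_k,G_\lambda y\rangle\le2\Lambda^2\|g_k\|\,r(y)\\&\le\frac k8r(y)^2+\frac{8\Lambda^4}{k}\|g_k\|^2\le\frac A2+\frac{t^2}4D.\end{aligned}$$
This is (3.5). □

**Theorem 3.4.** *Let $\Lambda\ge1$ and let $k$ be an integer.*

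(i) *Let $k\ge64\Lambda^{5/2}$. Suppose that $\{\lambda_j\}\subset[1,\Lambda]$ and that any two steps different from $1$ are separated by at least $2k$ steps equal to $1$. Then $x_{j+1}=T_{\lambda_j}x_j$ converges weakly to a point of $Z$.*

(ii) *Let $k\ge26\Lambda^{8/3}$ and $n\ge2k$. Then $U=T_\Lambda T^n$ satisfies*
$$\|Ux-p\|^2\le\|x-p\|^2-\tfrac14r(x)^2,\quad\forall x\in H,\ p\in Z,\tag{3.6}$$
*and (1.2) converges strongly to $P_Zx_0$.*

*Proof.* In both cases take $t=\lceil64\Lambda^4/k\rceil$.

(i) Here $t\le k/(32\Lambda)$. For $p\in Z$ define
$$\mathcal E(x)=\|x-p\|^2+\tfrac14t^2r(x)^2.$$
Let $1\le\lambda\le\Lambda$, $y=T^kx$ and $x'=T^kT_\lambda y$. Since $\|T_\lambda y-y\|\le\Lambda r(y)$, Lemma 3.2 gives
$$r(x')^2\le(1+512\Lambda^2/k)\,r(y)^2.$$
Combining this with Lemma 3.3 and $\|x'-p\|\le\|T_\lambda y-p\|$, we obtain
$$\mathcal E(x')\le\mathcal E(x)-\frac A2+\frac{256\,t^2\Lambda^2}{k^2}A\le\mathcal E(x)-\frac A4\le\mathcal E(x)-\frac18r(x)^2.$$
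By (2.2), the final bound also holds for $x'=Tx$.

After finitely many steps, the iteration splits into blocks of the forms $T$ and $T^kT_\lambda T^k$. Along the starting points of these blocks, $r$ tends to zero and $\mathcal E$ converges. Hence the distance to each $p\in Z$ converges, and Lemma 2.2 applies to these points. A single step moves a point $x$ by at most $\Lambda r(x)$ and multiplies $r$ by at most $1+2\Lambda$. The blocks have bounded length, so the whole sequence has the same weak limit.

(ii) Here $t^2\le k$. Put $z=T^{n-k}x$ and $A'=\|x-p\|^2-\|z-p\|^2$. By (2.2), $A'\ge\frac12\max\{r(x)^2,k\,r(z)^2\}$. Applying (3.5) at $z$ gives
$$\|Ux-p\|^2\le\|z-p\|^2+\tfrac14k\,r(z)^2\le\|x-p\|^2-\tfrac12A'.$$
This proves (3.6). The fixed point set of $U$ is therefore $Z$, and Lemma 2.3 applies. □

We now show that no other cycle improves these exponents. In the examples below, a point travels along $\phi(t)$ while an extra nonnegative coordinate is held at zero. That coordinate is released at the longest step and pushes the point away from the solution. The damping that this mechanism costs is small, because its main part acts only while $\phi(t)$ is near $\phi$.

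Consider a sequence of cycles that satisfy (2.3) and have $\Lambda\to\infty$. We suppress its index. All statements concern sufficiently late members, and $o(\cdot)$ is uniform in the step index. To each cycle we attach numbers $q\ge2$, $\tau\ge\sigma/2$ and $a,a_0\ge0$. With the notation of Lemma 2.5, put
$$\varepsilon=\Lambda\nu,\quad u=\frac{\phi+2\psi}{\Lambda},\quad Q=a\Pi+a_0I,\quad W_\lambda=(I+\lambda S)^{-1}(I-\lambda Q).$$

**Lemma 3.5.** *Assume that $\varepsilon\to0$ and $a+a_0=o(\nu)$.*

(i) *For $0<\lambda\le\Lambda$, we have $\|W_\lambda\|\le1$ and*
$$|\langle u,X-W_\lambda X\rangle|\le9(\lambda/\Lambda)\nu\|X\|.\tag{3.7}$$
*If $\|X\|\le2$, then also*
$$\|X-W_\lambda X-\lambda\nu\psi\|\le\lambda\nu\big(3\|X-\phi\|+o(1)\big).\tag{3.8}$$

(ii) *If $t_0\in\mathbb R$ and $t_{j+1}=t_j+\lambda_j$, then*
$$\sum_{j<N}\|W_{\lambda_j}\phi(t_j)-\phi(t_{j+1})\|\le C(\nu^2\sigma+a_0\sigma+a/\nu).\tag{3.9}$$

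(iii) *Let $h:V\to\mathbb R$ satisfy*
$$|h(X)-h(X')|^2\le\tfrac12\langle Q(X-X'),X-X'\rangle.\tag{3.10}$$
*On $V\times\mathbb R$ define*
$$B(X,e)=\big(QX,\tfrac12e-h(X)\big),\qquad M(X,e)=\big(SX-eu,\ \langle u,X\rangle+\mathcal N(e)\big),$$
*where $\mathcal N$ is the normal cone mapping of $[0,\infty)$. Then $B$ is $1$-inverse-strongly monotone and $M$ is maximal monotone. The point $(X^+,e^+)=T_\lambda(X,e)$ is the unique solution of*
$$X^+=W_\lambda X+\lambda e^+(I+\lambda S)^{-1}u,\qquad e^+=\big[(1-\tfrac\lambda2)e+\lambda(h(X)-\langle u,X^+\rangle)\big]_+.\tag{3.11}$$
*In particular,*
$$e^+=\frac{\big[(1-\frac\lambda2)e+\lambda(h(X)-\langle u,W_\lambda X\rangle)\big]_+}{1+\lambda^2\|(I+\lambda S)^{-1}u\|^2}.\tag{3.12}$$

*Proof.* (i) We have $\Lambda\|Q\|\to0$, $\|(I+\lambda S)^{-1}\|\le1$ and $\|(I+\lambda S)^{-1}-I\|\le3\varepsilon$. Now use $I-W_\lambda=\lambda(I+\lambda S)^{-1}(S+Q)$ and $\|u\|=\sqrt5/\Lambda$.

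(ii) The $j$th term is at most $C\lambda_j^2\nu^2+\lambda_ja_0+\lambda_ja\|\Pi\phi(t_j)\|$. Since $\lambda_j\nu\le1$, comparison with the integral of the majorant in (2.4) gives $\sum\lambda_j\|\Pi\phi(t_j)\|\le C/\nu$. The other two sums are bounded by (2.3).

(iii) Let $\Delta$ denote the difference between the values at two points. Since $\|Q\|\le1/2$,
$$\langle\Delta B,(\Delta X,\Delta e)\rangle-\|\Delta B\|^2=\langle(Q-Q^2)\Delta X,\Delta X\rangle+\tfrac14(\Delta e)^2-(\Delta h)^2\ge0.$$
The mapping $M$ is the sum of a bounded skew linear operator and a normal cone mapping, so it is maximal monotone. Equations (3.11) restate the definition of $T_\lambda$. Substituting the first into the second gives (3.12). □

**Theorem 3.6.** *Every stable cycle of length $N$ satisfies $\max_j\lambda_j\le CN^{2/5}$.*

*Proof.* Otherwise, Lemma 2.4 provides a sequence of stable cycles with $\Lambda\to\infty$ and $\sigma/\Lambda^{5/2}\to0$. We construct an unbounded orbit. The existence of one is unaffected by cyclic shifts, so assume that $\lambda_k=\Lambda$, where $k=N-1$.

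Let $L$ be a large absolute constant, to be fixed in Step 3. Choose
$$\tau=\sigma-\Lambda/2,\quad q=\lceil\sigma^{1/2}\Lambda^{-1/4}\rceil,\quad a=36L^2/\Lambda^2,\quad a_0=36L^2\nu^2.$$
Then $q\to\infty$, $\nu\asymp\sigma^{-1/2}\Lambda^{-1/4}$ and $\varepsilon=O(\Lambda^{-1/4})$. Moreover,
$$\nu^2\sigma/\varepsilon\asymp(\sigma/\Lambda^{5/2})^{1/2}\to0,\qquad(\Lambda^2\nu\varepsilon)^{-1}\asymp\sigma/\Lambda^{5/2}\to0.$$
Thus Lemma 3.5 applies, and the sum in (3.9) is $o(\varepsilon)$. Put
$$t_j=\sum_{i<j}\lambda_i,\qquad\rho=1+\varepsilon/4,\qquad E=\varepsilon/(4\rho).$$

*Step 1. We construct a candidate orbit that grows by the factor $\rho$.*

The function $h_0(X)=\langle u,X\rangle-11\nu\|X\|$ satisfies (3.10). Take $\|X_0-\phi\|\le1/4$ and $e_0=E$, and perform the first $k$ steps with $h=h_0$. By (3.7) and (3.12),
$$0\le e_{j+1}\le\big[(1-\lambda_j/2)e_j-2\lambda_j\nu\|X_j\|\big]_+.\tag{3.13}$$
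It follows that $\lambda_je_{j+1}\le2(e_j-e_{j+1})$, and hence
$$\sum_{j<k}\|X_{j+1}-W_{\lambda_j}X_j\|\le2E\|u\|=o(\varepsilon).\tag{3.14}$$
Together with (3.9), this gives
$$\|X_j-\phi(t_j)\|\le\|X_0-\phi\|+o(\varepsilon),\quad j\le k,$$
uniformly in $X_0$. In particular, $\|X_j\|\ge1/2$. By (3.13), $e_j=0$ whenever $j\le k$ and $t_j\ge\Lambda/4$.

Define
$$X_N=W_\Lambda X_k+\Lambda\rho E(I+\Lambda S)^{-1}u.\tag{3.15}$$
The last term equals $\frac\varepsilon4(\phi+2\psi)+O(\varepsilon^2)$, while $\phi(\sigma)=\phi(\Lambda/2)=\phi-\frac\varepsilon2\psi+O(\varepsilon^2)$. Therefore
$$\|X_N-\rho\phi\|\le\|X_0-\phi\|+o(\varepsilon).$$
So the continuous mapping $X_0\mapsto X_N/\rho$ sends the ball $\|X_0-\phi\|\le1/4$ into itself. By Brouwer's theorem, we may choose $X_0$ with $X_N=\rho X_0$. Then $(\rho-1)\|X_0-\phi\|=o(\varepsilon)$, and consequently
$$X_j=\phi(t_j)+o(1)\quad(j\le k),\qquad Y:=X_k=\phi+o(1).$$

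*Step 2. We modify $h_0$ so that (3.15) becomes a forward-backward step.*

By (3.8) and (3.15),
$$Y-X_N=\varepsilon(\tfrac12\psi-\tfrac14\phi)+o(\varepsilon).\tag{3.16}$$
Define the number $m$ by
$$\langle u,Y\rangle-m\|Y\|=\langle u,X_N\rangle+\rho E/\Lambda.$$
Then $m=\nu/2+o(\nu)$ by (3.16). The vector
$$\chi=\psi-\frac{\langle\psi,Y\rangle}{\langle\phi,Y\rangle}\phi=\psi+o(1)$$
is orthogonal to $Y$ and lies in the range of $\Pi$. Put
$$h_1(X)=\langle u,X\rangle-m\|X\|-L\nu\Big\|X-\frac{\|X\|}{\|Y\|}Y\Big\|-\frac L\Lambda|\langle\chi,X\rangle|,\qquad h=\max\{h_0,h_1\}.$$
The function $h$ is positively homogeneous. For $L\ge11$, it satisfies
$$|\Delta h|\le3L\big(\|\Pi\Delta X\|/\Lambda+\nu\|\Delta X\|\big),$$
which implies (3.10). Since $h(Y)=\langle u,Y\rangle-m\|Y\|$, equations (3.11) give $T_\Lambda(Y,0)=(X_N,\rho E)$ for this $h$.

*Step 3. We show that the modification does not change the earlier steps.*

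Suppose that $j<k$ and $h_1(X_j)>h_0(X_j)$. Both terms of $h_1(X_j)$ that contain $L$ are then smaller than $11\nu\|X_j\|$ in absolute value. Hence
$$\|\phi(t_j)-\phi\|\le12/L,\qquad|\langle\chi,X_j\rangle|\le12\varepsilon/L.\tag{3.17}$$
By (2.4), either $t_j\le C/(L\nu)$ or $t_j\ge\tau-C/(L\nu)$. Every index $i<k$ in either range has $\|X_i-\phi\|\le C/L+o(1)$. Fix $L\ge1000$ so large that (3.8) gives, for all these indices,
$$\langle\chi,X_i-W_{\lambda_i}X_i\rangle\ge\lambda_i\nu/2.\tag{3.18}$$

In the first range, (3.14), (3.16) and (3.18) yield
$$\langle\chi,X_j\rangle\le\langle\chi,X_0\rangle+o(\varepsilon)=\rho^{-1}\langle\chi,X_N-Y\rangle+o(\varepsilon)=-\varepsilon/2+o(\varepsilon).$$
This contradicts (3.17). In the second range, (3.14) and (3.18) yield
$$\langle\chi,X_j\rangle=\langle\chi,X_j-Y\rangle\ge\nu(t_k-t_j)/2-o(\varepsilon).$$
By (3.17), $\lambda_j\le t_k-t_j\le\Lambda/30$. In particular, $t_j\ge\Lambda/4$ and $e_j=0$. Now (3.7) gives
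$$h(X_j)-\langle u,W_{\lambda_j}X_j\rangle\le(-m+\tfrac9{30}\nu)\|X_j\|<0.$$
So (3.12) gives $e_{j+1}=0$ for both $h$ and $h_0$, and the step is unchanged.

One cycle therefore sends $x_0=(X_0,E)$ to $\rho x_0$. All the mappings $T_\lambda$ are positively homogeneous, so $x_{nN}=\rho^nx_0$ is unbounded. Since $0\in Z$, this contradicts stability. □

**Theorem 3.7.** *Every shrinking-stable cycle of length $N$ satisfies $\max_j\lambda_j\le CN^{3/8}$.*

*Proof.* Otherwise, there is a sequence of such cycles with $\Lambda\to\infty$ and $R:=\Lambda\sigma^{-3/8}\to\infty$. Put $\eta=R^{-1/2}$ and choose
$$\tau=2\sigma,\quad q=\lceil\eta\sqrt\sigma\rceil,\quad a=\eta\nu,\quad a_0=0,\quad\beta=\sqrt a/2.$$
By (2.3), $R\le\sqrt2\,\sigma^{1/8}$. Hence $q\to\infty$, $\nu\asymp\eta/\sqrt\sigma$ and $\varepsilon=O(\eta)$. Lemma 3.5 applies, and the sum in (3.9) is $O(\eta)$. Also
$$\beta\Lambda\asymp R^{1/2}\sigma^{1/8}\to\infty,\qquad\beta\Lambda\varepsilon\asymp R\to\infty.\tag{3.19}$$

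*Step 1. We release the coordinate $e$ at the longest step.*

Choose $k$ with $\lambda_k=\Lambda$, and put $t_j=-\sum_{j\le i<k}\lambda_i$ for $j\le k$. Define $X_0=\phi(t_0)$ and $X_{j+1}=W_{\lambda_j}X_j$ for $j<k$. Then $\|X_j\|\le1$, $X_j=\phi(t_j)+o(1)$ and $Y:=X_k=\phi+o(1)$. By (3.19), the function
$$h(X)=\langle u,X\rangle-\nu-\beta\|\Pi(X-Y)\|$$
satisfies (3.10).

We claim that $h(X_j)\le\langle u,W_{\lambda_j}X_j\rangle$ for $j<k$. If $\lambda_j\le\Lambda/9$, this follows from (3.7). Otherwise $|t_j|\ge\Lambda/9$. If $\nu|t_j|$ is below a small absolute constant, summing (3.8) gives
$$\langle\psi,X_j-Y\rangle\ge\nu|t_j|/2\ge\varepsilon/18.$$
If it is not, (2.4) gives $\langle\phi,Y-X_j\rangle\ge c$. In both cases $\beta\|\Pi(X_j-Y)\|\ge c\beta\Lambda\nu\ge9\nu$, and the claim follows from (3.7).

By (3.12), the orbit of $(X_0,0)$ passes through $(X_j,0)$ for $j\le k$. By (3.8), $h(Y)-\langle u,W_\Lambda Y\rangle=\nu+o(\nu)$. The denominator in (3.12) is at most $6$, so $e_{k+1}>\varepsilon/7$.

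*Step 2. We turn this into motion away from a solution.*

Put $\theta=-h(0)\ge\beta/2$. For $D>0$, define on $V\times\mathbb R^2$
$$\begin{aligned}B(X,e,y)&=\big(QX,\ \tfrac12e-h(X)-\theta,\ 0\big),\\M(X,e,y)&=\big(SX-eu,\ \langle u,X\rangle+\theta y/D+\mathcal N(e),\ -\theta e/D\big).\end{aligned}$$
These mappings form a problem (1.1) with $0\in Z$. Start from $x_0=(X_0,0,D)$.

In the coordinates $(X,e,y-D)$, the constants $\pm\theta$ cancel in each step. The system then differs from that of Step 1 by a skew operator of norm $\theta/D$ added to $M$. Resolvents depend continuously on bounded monotone linear perturbations. Hence $e_{k+1}>\varepsilon/7$ still holds when $D$ is large.

At every step, including those after step $k$, we have $e_{j+1}\ge0$ and $y_{j+1}=y_j+\lambda_j\theta e_{j+1}/D$. By (3.19),
$$\|Ux_0\|^2-\|x_0\|^2\ge y_N^2-D^2-1\ge2\theta\Lambda e_{k+1}-1\ge\beta\Lambda\varepsilon/7-1>0.$$
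Finally, add a small positive multiple of $I$ to $M$. The inequality $\|Ux_0\|>\|x_0\|$ persists, and now $Z=\{0\}$. By Lemma 2.3, the cycle is not shrinking-stable. □

**Corollary 3.8.** *For all $N\ge1$,*
$$cN^{2/5}\le w(N)\le CN^{2/5},\qquad cN^{3/8}\le s(N)\le CN^{3/8}.$$
*In particular, for every sufficiently large $N$ there is a stable cycle of length $N$ that is not shrinking-stable.*

*Proof.* The upper bounds are Theorems 3.6 and 3.7. For the lower bounds with large $N$, apply Theorem 3.4 to $(1,\dots,1,\Lambda)$ with $k=\lfloor(N-1)/2\rfloor$. For the remaining $N$, use $(1,\dots,1)$. □

The examples above are nonlinear, which lets them handle arbitrary cycles. For the cycles $(1,\dots,1,\Lambda)$, the exponent $2/5$ already appears for matrices.

**Theorem 3.9.** *There is an absolute constant $C$ with the following property. If $Ck^{2/5}\le\Lambda\le\sqrt k$, then the cycle of $k$ unit steps and one step $\Lambda$ has an exponentially growing orbit for some finite-dimensional problem in which $B$ is an orthogonal projection and $M$ is a skew-symmetric matrix.*

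*Proof.* It suffices to treat the late members of any sequence with $\Lambda\le\sqrt k$ and $R:=\Lambda^{5/2}/k\to\infty$. In Lemma 2.5, take $\tau=k$ and $q=\lceil k\Lambda^{-3/2}\rceil$, so that $\nu\asymp\Lambda^{-3/2}$. In this proof, put
$$\omega=R^{1/2}\Lambda^{-3/2},\qquad\varepsilon=\Lambda\omega,\qquad S'=S+i\omega I.$$
Then $\varepsilon\to0$ and $\nu=o(\omega)$. Each of $k\omega^2$, $(\Lambda^2\nu)^{-1}$ and $\Lambda^{-1}$ is $o(\varepsilon)$.

We use the complex inner product, linear in its first argument, and write $\Pi_0X=\langle X,\phi\rangle\phi$. On $V\times\mathbb C$ define
$$B(X,z)=(0,z),\qquad M(X,z)=\Big(S'X+\frac{z\phi}\Lambda,\ \frac{iz-\langle X,\phi\rangle}\Lambda\Big).$$
On the underlying real space, $B$ is an orthogonal projection and $M$ is skew-symmetric. A unit step gives
$$X^+=AX,\qquad z^+=\frac{\langle X^+,\phi\rangle}{\Lambda+i},\qquad A=\Big(I+S'+\frac{\Pi_0}{\Lambda(\Lambda+i)}\Big)^{-1}.$$
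Here $\|A\|\le1$ and
$$\|Ae^{-jS'}\phi-e^{-(j+1)S'}\phi\|\le C\omega^2+\Lambda^{-2}K(j+1).$$
The same estimate holds for $A^*$ with time reversed. Summing and using (2.4), we find that $W=e^{ik\omega}A^k$ satisfies
$$\|W\|\le1,\qquad W\phi=\phi+o(\varepsilon),\qquad W^*\phi=\phi+o(\varepsilon).\tag{3.20}$$

The long step starts at a point with $z=\langle X,\phi\rangle/(\Lambda+i)$. Its equations are therefore
$$X^++\Lambda S'X^++z^+\phi=X,\qquad(1+i)z^+=\langle X^+-X,\phi\rangle+O(\|X\|/\Lambda).$$
We have $\Lambda S'=i\varepsilon I+o(\varepsilon)$ and $(I+\Pi_0/(1+i))^{-1}=I-\Pi_0/(2+i)$. Hence
$$X^+=(1-i\varepsilon)X+\frac{1+2i}5\,\varepsilon\,\Pi_0X+o(\varepsilon)\|X\|.\tag{3.21}$$

Suppose that a cycle starts with $X=\alpha\phi+X'$, where $X'\perp\phi$ and $\|X'\|\le|\alpha|$. By (3.20) and (3.21), it ends with
$$|\alpha_{\rm new}|=(1+\varepsilon/5+o(\varepsilon))|\alpha|,\qquad\|X'_{\rm new}\|\le(1+o(\varepsilon))|\alpha|,$$
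uniformly in $X$. The condition $\|X'\|\le|\alpha|$ is thus preserved, and the orbit of $(\phi,0)$ grows exponentially. □

**Remark 3.10.** Two comparisons show where the exponent $2/5$ comes from.

(i) Suppose that only problems with $M=0$ are allowed, and let $N\ge2$. Then $\|Bx\|=r(x)$ does not increase during unit steps. By (2.1) and Lemma 2.2, the cycle $(1,\dots,1,\Lambda)$ converges weakly whenever $\Lambda<1+\sqrt N$. The example in Lemma 2.4 shows that no cycle with a step above $1+\sqrt N$ converges for all such problems.

(ii) Let $M$ be arbitrary, but choose each step independently to be $\Lambda$ with probability $1/N$ and $1$ otherwise. By (2.1), $\|x_j-p\|^2$ is a supermartingale for every $p\in Z$ when $\Lambda\le1+\sqrt N$. This averaging argument is the one behind the random relaxations of Combettes and Madariaga [12]. Theorem 3.9 shows that the same steps, used periodically with the same frequencies, can produce exponential divergence.
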